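# Minimax estimation of travel-time covariances in a large road network

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the estimation of the covariance matrix of the travel times on $q$ road segments from probe vehicles that follow fixed paths. Suppose that no path has more than $\ell$ edges and that every pair of edges shares at least $m\ge1$ paths. Under a marginal eighth-moment condition, we show that a tuning-free projection of the estimator of Kamphuis, Mandjes and Serra has squared Frobenius risk at most a constant times
$$\sigma^4\min\Big\{q^2/m,\ \sqrt{q^3\ell/m}\Big\},$$
where $\sigma^2$ bounds the variances and the correlations are arbitrary. For every $m$ and $2\le\ell\le q$ there is a design on which no estimator has a smaller worst-case order of risk, even for Gaussian data. On balanced designs with Gaussian data, the same estimator is minimax up to logarithmic factors. Finally, for Gaussian data whose covariance matrix has bounded spectral norm, we determine the minimax risk of every design up to universal constants, including designs in which some pairs of edges are never observed together.

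## 1 INTRODUCTION

A routing policy that exploits spatial dependence needs the covariance matrix of the per-edge travel times. Each probe vehicle reports only the edges on its own path, so this matrix must be assembled from partial observations. Kamphuis, Mandjes and Serra (2025), henceforth KMS, proposed an explicit estimator and bounded its Frobenius risk. In this paper we ask how small that risk can be made when the network is large.

### 1.1 Background and motivation

Theorem 1 of KMS has the optimal order in the number of vehicles when the network is fixed and all pair counts grow proportionally. In a large network, many pairs of edges are driven together only a few times. The dependence of the risk on the network and on the paths then decides whether the estimate is useful.

### 1.2 Existing literature & research gap

#### 1.2.1 Discussion of earlier papers

The estimator of KMS is the generalized sample covariance matrix of Cai and Zhang (2016), who obtain spectral-norm rates for bandable and sparse matrices in terms of the smallest pair count $m$. Lounici (2014) and Pavez and Ortega (2021) give bounds under random missingness that involve the spectral norm, an effective rank and logarithmic factors. For fixed paths and bounded variances, summing entrywise mean squared errors gives a risk of order $q^2/m$. This elementary bound is already smaller than that of KMS, and we take it as the benchmark.

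Projection onto the correlation matrices is a standard repair of an indefinite estimate (Higham, 2002). Hansen (2026) studies it under independent entrywise errors. That constraints of this type can improve rates is known from max-norm matrix completion (Srebro and Shraibman, 2005; Cai and Zhou, 2016).

The closest work is Yu and Ma (2026), who prove that this projection is rate-optimal for recovering cosine similarities after random erasures. Their objects correspond to our edges and their features to our vehicles. For features of equal magnitude, retention probability $\ell/q\le1/2$ and expected pair count $m\ge 1$, their rate translates to
$$\psi:=\min\Big\{\frac{q^2}{m},\ \frac{q^{3/2}}{\sqrt m}+\frac{q\ell}{m}\Big\}.\tag{1}$$
Their result requires the erasures of different objects to be independent.

For signals in a spectral-norm ball observed in additive Gaussian noise, Juditsky and Nemirovski (2018) show that linear estimators are minimax up to logarithmic factors.

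#### 1.2.2 Research gap

- Consecutive road segments are observed together, so independence of erasures fails for paths. The results above do not say whether $q^2/m$ can be improved for an arbitrary fixed collection of paths.
- They also do not give the Frobenius minimax risk of each individual design up to constants, even under a bound on the spectral norm.

### 1.3 Contributions

- Theorem 1 improves Theorem 1 of KMS for the covariance matrix. It covers every design with $m\ge1$, needs only eight marginal moments, and beats the benchmark in order whenever $m\ell\ll q$.
- Theorem 2 and Corollary 1 show that the resulting rate is optimal in the worst case over designs, for all $q,\ell,m$. In particular, the rate (1) is unattainable for general path designs.
- Theorem 3 refines the upper bound for Gaussian data. By Corollary 2, the same estimator attains (1), up to logarithmic factors, on every fixed balanced design.
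- Theorem 4 gives the minimax risk of every design, up to universal constants, for Gaussian data with bounded spectral norm. It needs no coverage assumption.

### 1.4 Statistical aspects

The proof of Theorem 1 starts from the projection inequality and a reduction to sign vectors, as in Yu and Ma (2026); see also Guédon and Vershynin (2016). Our errors are dependent within each path and have unequal variances. We control them by a Gaussian comparison related to vector contraction inequalities (Maurer, 2016), and this is where the path length enters. Theorem 2 applies sign loadings, of the kind used by Cai and Zhou and by Yu and Ma, to groups of edges that tend to be driven together.

Theorem 4 needs a prior that stays inside a spectral-norm ball while each entry remains uncertain at a prescribed scale. Bounding the norm of a Gaussian matrix would cost a logarithm. We avoid this loss with a determinantal barrier and a self-bounding inequality for the resolvent.

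### 1.5 Organization

Section 2 gives an example and Section 3 describes the model. Section 4 states the results, and Section 5 discusses what remains open. The proofs are in Appendices A–D.

## 2 MOTIVATIONAL EXAMPLE

Take a star with $q\ge3$ edges, let each pair of edges be driven exactly once, and let the travel times be Gaussian with unit variances. The bound of KMS is then of order $q^9$.

Their estimator is in fact inaccurate here. Under independence, each off-diagonal entry is a product of two independent centered normal variables, and its mean squared error is $(1-1/(q-1))^2\ge1/4$.

Now replace the estimate by the nearest positive semi-definite matrix with the same diagonal. By Theorem 1, the mean squared error per entry drops to $O(q^{-1/2})$, whatever the true correlations. One observation per pair thus suffices for consistency. If each arm of the star is a road of $\ell/2$ segments, with $q$ segments in total, the optimal worst-case error per entry is of order $\sqrt{\ell/q}$.

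## 3 NOTATION AND MODEL DESCRIPTION

### 3.1 The traffic network

The network has edges $1,\dots,q$, with $q\ge2$. A *design* is a fixed list of paths $p_1,\dots,p_n\in\{0,1\}^q$. We write
$$D_k=\operatorname{diag}(p_k),\qquad M=\sum_{k}p_kp_k^\top,\qquad n_i=M_{ii},\qquad m=\min_{i,j}M_{ij},$$
and let $\ell$ be the largest number of edges on a path. Theorems 1–4 do not use adjacency, so they apply to any fixed missingness pattern.

We denote the entrywise product by $\circ$, the spectral norm by $\|\cdot\|$, and the Frobenius inner product by $\langle\cdot,\cdot\rangle$. The matrix $A^\circ$ is $A$ with its diagonal set to zero, and $A_+$ is the positive part of a symmetric $A$.

### 3.2 The data and model

Let $T_1,\dots,T_n$ be independent copies of a vector with unknown mean $\mu$ and covariance matrix $\Sigma$, and put $\sigma_i^2=\Sigma_{ii}$. We observe $T_{ki}$ when $p_{ki}=1$.

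**Assumption 1.** $\|T_{1i}-\mu_i\|_{L^8}\le\kappa\sigma_i$ for every $i$.

**Assumption 2.** $m\ge1$.

Gaussian vectors satisfy Assumption 1 with $\kappa=2$. Assumption 2 is Assumption 4 of KMS. Constants $c,C>0$, and those implicit in $\asymp$, depend at most on $\kappa$, and so are universal for Gaussian data.

For Gaussian data and a given design, define the minimax risk
$$\mathcal R(\mathcal C)=\inf_{\check\Sigma}\ \sup_{\mu\in\mathbb R^q,\ \Sigma\in\mathcal C}\mathbb E\|\check\Sigma-\Sigma\|_F^2 .$$
We consider the classes
$$\mathcal V=\{\Sigma\succeq0:\max_i\Sigma_{ii}\le\sigma^2\},\qquad \mathcal W=\{\Sigma:0\preceq\Sigma\preceq\sigma^2I\}\subset\mathcal V .$$
The class $\mathcal V$ corresponds to Corollary 1 of KMS. All our lower bounds use only positive definite matrices and a known mean.

## 4 ESTIMATION

### 4.1 The estimator

The estimators of KMS are
$$\hat\mu_i=\frac1{n_i}\sum_kp_{ki}T_{ki},\qquad \hat\Sigma_{ij}=\frac1{M_{ij}}\sum_kp_{ki}p_{kj}(T_{ki}-\hat\mu_i)(T_{kj}-\hat\mu_j),$$
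defined whenever the denominators are positive. We keep $\hat\mu$ and, under Assumption 2, replace $\hat\Sigma$ by
$$\tilde\Sigma=\operatorname*{argmin}_{A\in\mathcal K}\|A-\hat\Sigma\|_F,\qquad \mathcal K=\{A\succeq0: A_{ii}=\hat\Sigma_{ii}\text{ for all }i\}.$$
This is a convex program without tuning parameters. Its risk is governed by
$$t=\operatorname{Tr}\Sigma,\qquad L=\max_k\sum_ip_{ki}\sigma_i^2,\qquad \rho_i=\sum_j\frac{\sigma_j^2}{M_{ij}}.$$

**Theorem 1.** *Under Assumptions 1 and 2,*
$$\mathbb E\|\tilde\Sigma-\Sigma\|_F^2\le C\sum_{i=1}^q\sigma_i^2\min\big\{\rho_i,\sqrt{L\rho_i}\big\}\le C\min\Big\{\frac{t^2}m,\sqrt{\frac{t^3L}m}\Big\}.\tag{2}$$
*In particular, for $\Sigma\in\mathcal V$ the risk is at most $C\sigma^4\min\{q^2/m,\sqrt{q^3\ell/m}\}$.*

**Remark 1.** For Gaussian data, Theorem 1 of KMS gives the bound
$$\frac{128q^2n^2}{m^2\min_in_i}\Big(\sum_i\sigma_i^4+t^2(t+10q^2)\Big),$$
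which is at least $1280\,q^4t^2/m$. Removing the factor $q^4$ is elementary. The substance of Theorem 1 is the square-root term, which $\hat\Sigma$ itself does not attain, as Section 2 shows.

### 4.2 Optimality

The next result applies to any design and any grouping of its edges.

**Theorem 2.** *Let $A_1,\dots,A_r$, with $r\ge2$, be disjoint sets of at least $w$ edges each. Let $s_k$ be the number of these sets met by path $k$, and put $N=\sum_ks_k(s_k-1)$. Then*
$$\mathcal R(\mathcal V)\ge c\,\sigma^4(rw)^2\min\Big\{1,\sqrt{r/N},\,r^2/N\Big\},$$
*where the minimum is $1$ if $N=0$.*

**Corollary 1.** *Let $m\ge1$ and $2\le\ell\le q$ be integers. Over all designs on networks with $q$ edges whose paths have length at most $\ell$ and whose pair counts are at least $m$,*
$$\sup\mathcal R(\mathcal V)\asymp\sigma^4\min\Big\{\frac{q^2}m,\sqrt{\frac{q^3\ell}m}\Big\}.$$
*This order is attained by a design of simple paths on a tree.*

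**Example 1.** On the star with every pair driven $m$ times (Example 2 of KMS), Theorem 1 and Theorem 2 with single edges as groups give
$$\mathcal R(\mathcal V)\asymp\sigma^4\min\{q^2/m,\ q^{3/2}/\sqrt m\}.$$

**Example 2.** Consider a square grid with $b\ge2$ streets in each direction, so that $q=2b(b-1)$. For each two parallel streets, take a U-shaped route covering both. For each two crossing streets, take the at most four L-shaped routes joining their ends. Let every route be driven $m$ times.

All pair counts are then at least $m$, and $\ell\le3b$. With streets as groups we have $s_k\le3$, so $N\le Cmb^2$. Theorems 1 and 2 give
$$\mathcal R(\mathcal V)\asymp\sigma^4\min\{q^2/m,\ q^{7/4}/\sqrt m\}.$$
For bounded $m$ and $\sigma=1$, this exceeds (1) by a factor of order $q^{1/4}$.

**Example 3.** Drive a line of $q$ edges from end to end $m\le q$ times, and add $m(q-2)$ single-edge trips on each edge. The matrix $M$ is exactly that of Example 1. Yet Theorem 1, and Theorem 2 with the two halves of the line as groups, give $\mathcal R(\mathcal V)\asymp\sigma^4q^2/m$. This is larger than in Example 1 by a factor of order $\sqrt{q/m}$. Hence no function of $M$ alone determines $\mathcal R(\mathcal V)$ up to constants.

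### 4.3 Designs that mix well

The estimator adapts when edges do not travel in fixed groups. Let $W$ have off-diagonal entries $1/M_{ij}$ and zero diagonal, and put
$$W_k=D_kWD_k,\qquad Q=\sum_kW_k^2,\qquad\lambda=\log(qn).$$

**Theorem 3.** *For Gaussian data with $\Sigma\in\mathcal V$, under Assumption 2 and for every $\tau\ge0$,*
$$\mathbb E\|\tilde\Sigma-\Sigma\|_F^2\le C\sigma^4\Big(\operatorname{Tr}(Q-\tau^2I)_++q\tau\sqrt\lambda+\frac{q\ell\lambda^2}m\Big).$$

Call a design *balanced* if all paths have the same length $\ell\ge2$ and $M_{ij}=m\ge1$ for all $i\ne j$.

**Corollary 2.** *For Gaussian data and every balanced design, with $\psi$ as in (1),*
$$c\,\sigma^4\psi\le\mathcal R(\mathcal V)\le\sup_{\mu,\ \Sigma\in\mathcal V}\mathbb E\|\tilde\Sigma-\Sigma\|_F^2\le C\sigma^4\psi\log^2q.$$

### 4.4 Every design, under a spectral bound

In contrast with Example 3, the matrix $M$ does determine the order of the risk over $\mathcal W$. With $1/0=\infty$, define
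$$\Phi(M)=\min_{S\subset\{1,\dots,q\}}\Big\{|S|+\sum_{i,j\notin S}\frac1{M_{ij}}\Big\}.$$

**Theorem 4.** *For Gaussian data and every design, whether or not Assumption 2 holds,*
$$\mathcal R(\mathcal W)\asymp\sigma^4\,\Phi(M).$$
*This order is attained by using $\hat\Sigma_{ij}$ for $i,j\notin S$ and zero elsewhere, where $S$ is computed from $M$ by linear programming.*

**Remark 2.** Suppose that $\sum_j1/M_{ij}\le K$ for all $i$, with $K\ge1$. Deleting an edge then lowers $\sum_{i,j}1/M_{ij}$ by at most $2K$, so $\Phi(M)\ge(2K)^{-1}\sum_{i,j}1/M_{ij}$. For bounded $K$, it follows that $\hat\Sigma$ and $\tilde\Sigma$ are both minimax up to constants, over $\mathcal V$ as well as $\mathcal W$.

## 5 DISCUSSION

For bounded variances and arbitrary correlations, we have determined the minimax risk in the worst case over designs with given $q,\ell,m$. We have not determined $\mathcal R(\mathcal V)$ for each individual design. Corollary 2 shows that (2) can be loose for a particular design, and Example 3 shows that a full answer must use more than the pair counts. Under a spectral bound, Theorem 4 does settle each design, with a different estimator. We have not optimized the constants or the logarithmic factors.

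## APPENDIX A. PRELIMINARIES

We use the following published results.

**(F1) Marcinkiewicz–Zygmund.** For independent centered $\xi_k$ and $p\ge2$, $\|\sum_k\xi_k\|_{L^p}\le C_p(\sum_k\|\xi_k\|_{L^p}^2)^{1/2}$.

**(F2) Grothendieck** (see Alon and Naor, 2006). For a real matrix $H$ and vectors $z_i$ of length at most one, $|\sum_{i,j}H_{ij}\langle z_i,z_j\rangle|\le2\max_{u,v\in\{\pm1\}^q}u^\top Hv$.

**(F3) Sudakov–Fernique** (see Vershynin, 2018). If two finite centered Gaussian families satisfy $\mathbb E(G_x-G_y)^2\le\mathbb E(G'_x-G'_y)^2$ for all $x,y$, then $\mathbb E\max G_x\le\mathbb E\max G'_x$.

**(F4) Tropp (2016).** If $H=\sum_kH_k$ is a sum of independent centered symmetric $q\times q$ matrices, $q\ge2$, then
$$(\mathbb E\|H\|^2)^{1/2}\le C\sqrt{\|\mathbb EH^2\|\log q}+C(\log q)\big(\mathbb E\max_k\|H_k\|^2\big)^{1/2}.$$

**(F5) Prékopa (1973).** Integrating a log-concave function over some of its variables gives a log-concave function.

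**(F6) Van Trees** (see Gill and Levit, 1995). Consider a smoothly parametrized nondegenerate Gaussian model and a compactly supported $C^2$ prior density $\pi$. The Bayes squared-error risk for a coordinate $\theta_f$ is at least $1/(\mathbb E\,i_f(\theta)+\mathbb E(\partial_f\log\pi)^2)$. Here $i_f$ is the corresponding diagonal entry of the Fisher information.

We also need the following form of Assouad's lemma.

**Lemma 1.** *Let $\Sigma_\omega$, $\omega\in\{\pm1\}^K$, be covariance matrices. Suppose there are $K$ disjoint sets of at least $b$ matrix positions, such that $\Sigma_\omega$ equals $\gamma\omega_j$ on the $j$-th set. Suppose also that the Kullback–Leibler divergence between the data laws before and after flipping $\omega_j$, averaged over $\omega$ and $j$, is at most $1/2$. Then every estimator has maximal risk at least $Kb\gamma^2/2$.*

*Proof.* If two laws are at total variation distance $\delta$, estimating a quantity equal to $\gamma$ under one and $-\gamma$ under the other has average squared risk at least $\gamma^2(1-\delta)$. By the inequalities of Pinsker and Jensen, the average of $\delta$ over $\omega$ and $j$ is at most $1/2$. Sum over the positions. ∎

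## APPENDIX B. PROOF OF THE MAIN RESULT

An edge with $\sigma_i=0$ gives zero rows in $\Sigma$, $\hat\Sigma$ and $\tilde\Sigma$, and the estimates below are trivial for it.

Put $X_k=T_k-\mu$, $\bar X=\hat\mu-\mu$ and $\hat\sigma_i=\hat\Sigma_{ii}^{1/2}$. For $M_{ij}\ge1$, let $Y_{ij}=M_{ij}^{-1}\sum_kp_{ki}p_{kj}X_{kj}$. The error $\Xi=\hat\Sigma-\Sigma$ decomposes as $\Xi=Z+U$, where
$$Z_{ij}=\frac1{M_{ij}}\sum_kp_{ki}p_{kj}(X_{ki}X_{kj}-\Sigma_{ij}),\qquad U_{ij}=\bar X_i\bar X_j-\bar X_iY_{ij}-\bar X_jY_{ji}.$$
By (F1), Hölder's inequality and $M_{ij}\le\min(n_i,n_j)$,
$$\|Z_{ij}\|_{L^4}+\|\Xi_{ij}\|_{L^4}\le\frac{C\sigma_i\sigma_j}{\sqrt{M_{ij}}},\qquad\|U_{ij}\|_{L^4}\le\frac{C\sigma_i\sigma_j}{\sqrt{M_{ij}}}\Big(\frac1{\sqrt{n_i}}+\frac1{\sqrt{n_j}}\Big).\tag{B1}$$
Taking $i=j$, and using $|\hat\sigma_i-\sigma_i|\le|\Xi_{ii}|/\sigma_i$ and Chebyshev's inequality, we get
$$\|\hat\sigma_i\|_{L^8}\le C\sigma_i,\qquad\|\hat\sigma_i-\sigma_i\|_{L^4}\le\frac{C\sigma_i}{\sqrt{n_i}},\qquad\mathbb P(\hat\sigma_i>2\sigma_i)\le\frac C{n_i}.\tag{B2}$$
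Summing over the paths through edge $i$ gives
$$\sum_j\sigma_j^2M_{ij}\le n_iL.\tag{B3}$$

**Proposition 1.** *Under Assumptions 1 and 2, every random symmetric matrix $H$ satisfies*
$$\mathbb E\|\tilde\Sigma-\Sigma\|_F^2\le8\,\mathbb E\sup_{A\in\mathcal K}|\langle H,A\rangle|+4\,\mathbb E\|(\Xi-H)^\circ\|_F^2+Ct\sum_i\frac{\sigma_i^2}{n_i}.$$

*Proof.* Write $\Sigma_{ij}=\sigma_i\sigma_j\Lambda_{ij}$ with $\Lambda$ a correlation matrix, and define $\Sigma^*\in\mathcal K$ by $\Sigma^*_{ij}=\hat\sigma_i\hat\sigma_j\Lambda_{ij}$. We have
$$|\Sigma^*_{ij}-\Sigma_{ij}|\le|\hat\sigma_i-\sigma_i|\hat\sigma_j+\sigma_i|\hat\sigma_j-\sigma_j|,$$
so (B2) gives $\mathbb E\|\Sigma^*-\Sigma\|_F^2\le Ct\sum_i\sigma_i^2/n_i$.

The matrix $\Delta=\tilde\Sigma-\Sigma^*$ has zero diagonal. Since $\tilde\Sigma$ is the projection of $\hat\Sigma$ onto the convex set $\mathcal K$,
$$\|\Delta\|_F^2\le\langle\hat\Sigma-\Sigma^*,\Delta\rangle=\langle H,\Delta\rangle+\langle(\Xi-H)^\circ+\Sigma-\Sigma^*,\Delta\rangle.$$
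Applying $\langle B,\Delta\rangle\le(\|B\|_F^2+\|\Delta\|_F^2)/2$ to the last term yields
$$\|\Delta\|_F^2\le4\sup_{A\in\mathcal K}|\langle H,A\rangle|+2\|(\Xi-H)^\circ\|_F^2+2\|\Sigma^*-\Sigma\|_F^2.$$
Conclude with $\|\tilde\Sigma-\Sigma\|_F^2\le2\|\Delta\|_F^2+2\|\Sigma^*-\Sigma\|_F^2$. ∎

Let $\mathcal G=\{A\succeq0:A_{ii}\le\sigma_i^2\text{ for all }i\}$.

**Proposition 2.** *Let $H_k$ be independent, centered, square-integrable symmetric matrices with $H_k=D_kH_kD_k$. Then*
$$\mathbb E\sup_{A\in\mathcal G}\Big|\Big\langle\sum_kH_k,A\Big\rangle\Big|\le12\sqrt L\sum_i\sigma_i\Big(\sum_{k,j}\mathbb EH_{k,ij}^2\Big)^{1/2}.$$

*Proof.* Let $u,v$ range over $\prod_i\{\pm\sigma_i\}$, and let $g_k$ be independent standard normal variables. By (F2) and Gaussian symmetrization, the left side is at most
$$2\sqrt{2\pi}\;\mathbb E\max_{u,v}G_{u,v},\qquad G_{u,v}=\sum_kg_ku^\top H_kv.$$
Condition on the $H_k$. Since $\|D_kv\|_2$ and $\|D_ku'\|_2$ are at most $\sqrt L$,
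$$(u^\top H_kv-u'^\top H_kv')^2\le2L\big(\|H_k(u-u')\|_2^2+\|H_k(v-v')\|_2^2\big).$$
Thus (F3) applies with $G'_{u,v}=\sqrt{2L}\sum_k(\gamma_k^\top H_ku+\gamma_k'^\top H_kv)$, where $\gamma_k,\gamma'_k$ are independent standard normal vectors. The conditional expectation of $\max G'_{u,v}$ equals
$$2\sqrt{2L}\,\sqrt{2/\pi}\,\sum_i\sigma_i\Big(\sum_{k,j}H_{k,ij}^2\Big)^{1/2}.$$
Jensen's inequality gives the claim with constant $8\sqrt2<12$. ∎

The set $\mathcal K$ is random, and the mean is estimated. The next result shows that neither affects the order of the bound. For a set $J$ of edges, let $\Xi_J$ agree with $\Xi$ on $J\times J$ and vanish elsewhere, and define $Z_J$ likewise.

**Proposition 3.** *Under Assumptions 1 and 2, for every deterministic $J$,*
$$\mathbb E\sup_{A\in\mathcal K}|\langle\Xi_J,A\rangle|\le C\sum_{i\in J}\sigma_i^2\sqrt{L\rho_i}.$$

*Proof.* Let $\chi_i$ be the indicator of $\{\hat\sigma_i>2\sigma_i\}$, and take $A\in\mathcal K$. Setting to zero the rows and columns with $\chi_i=1$ leaves a matrix in $4\mathcal G$. Moreover $|A_{ij}|\le\hat\sigma_i\hat\sigma_j$. Hence
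$$\sup_{A\in\mathcal K}|\langle\Xi_J,A\rangle|\le4\sup_{A\in\mathcal G}|\langle Z_J,A\rangle|+\sum_{i,j\in J}\hat\sigma_i\hat\sigma_j\big(|Z_{ij}|(\chi_i+\chi_j)+|U_{ij}|\big).$$

For the first term, apply Proposition 2 with $H_k$ the contribution of vehicle $k$ to $Z_J$. The sum $\sum_{k,j}\mathbb EH_{k,ij}^2$ is at most $C\sigma_i^2\rho_i$ for $i\in J$ and vanishes otherwise. This gives the required bound.

For the second term, use (B1), (B2) and Hölder's inequality with exponents $8,8,4,2$. By symmetry in $i$ and $j$, its expectation is at most
$$C\sum_{i\in J}\frac{\sigma_i^2}{\sqrt{n_i}}\sum_j\frac{\sigma_j^2}{\sqrt{M_{ij}}}\le C\sum_{i\in J}\sigma_i^2\sqrt{\frac{t\rho_i}{n_i}}.$$
Finally, $t\le n_iL$ by (B3) and Assumption 2. ∎

**Proof of Theorem 1.** Apply Proposition 1 with $H=\Xi_J$ and $J=\{i:\rho_i>L\}$. Proposition 3 bounds the first term by $C\sum_{i\in J}\sigma_i^2\sqrt{L\rho_i}$. Every nonzero entry of $\Xi-H$ has an index outside $J$, so (B1) bounds the second term by $C\sum_{i\notin J}\sigma_i^2\rho_i$.

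For the third term it suffices to show that $t/n_i\le\min\{\rho_i,\sqrt{L\rho_i}\}$. The first bound follows from $M_{ij}\le n_i$. For the second, Cauchy–Schwarz and (B3) give
$$t^2\le\rho_i\sum_j\sigma_j^2M_{ij}\le\rho_in_iL\le \rho_i n_i^2L.$$
This proves the first inequality in (2). The other claims follow from $\rho_i\le t/m$ and, for $\Sigma\in\mathcal V$, from $t\le q\sigma^2$ and $L\le\ell\sigma^2$. ∎

**Proof of Theorem 3.** By scaling, take $\sigma=1$. We have $Z^\circ=\sum_kZ_k$, where $Z_k=W_k\circ(X_kX_k^\top-\Sigma)$. Let $w_{ki}$ and $\Sigma_{\cdot i}$ be the $i$-th columns of $W_k$ and $\Sigma$. The Gaussian fourth-moment formula gives
$$\mathbb EZ_k^2=\sum_i(w_{ki}w_{ki}^\top)\circ(\Sigma_{ii}\Sigma+\Sigma_{\cdot i}\Sigma_{\cdot i}^\top)\preceq2\,W_k^2\circ\Sigma.$$
Here we used $\Sigma_{\cdot i}\Sigma_{\cdot i}^\top\preceq\Sigma_{ii}\Sigma$ and the Schur product theorem.

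Put $V=(Q-\tau^2I)_+\circ\Sigma\succeq0$. Then
$$\mathbb E(Z^\circ)^2\preceq2\,Q\circ\Sigma\preceq2(\tau^2I+V),\qquad\operatorname{Tr}V\le\operatorname{Tr}(Q-\tau^2I)_+.$$
Let $P$ project onto the eigenspaces of $V$ with eigenvalues above $\tau^2$, and set $H=(I-P)Z^\circ(I-P)$. It follows that
$$\mathbb E\|Z^\circ-H\|_F^2\le2\,\mathbb E\|Z^\circ P\|_F^2\le8\operatorname{Tr}V,\qquad\|\mathbb EH^2\|\le4\tau^2.$$

Next, $\|Z_k\|\le\|Z_k\|_F\le(\|D_kX_k\|_2^2+\ell)/m$, and this has $L^p$ norm at most $Cp\ell/m$. Taking $p=2+\log n$ gives $(\mathbb E\max_k\|Z_k\|^2)^{1/2}\le C\ell\lambda/m$. By Cauchy–Schwarz, (B2) and (F4),
$$\mathbb E\sup_{A\in\mathcal K}|\langle H,A\rangle|\le\mathbb E\big[\|H\|\operatorname{Tr}\hat\Sigma\big]\le Cq\big(\tau\sqrt\lambda+\ell\lambda^2/m\big).$$

Both $\mathbb E\|U\|_F^2$ and the last term of Proposition 1 are at most $Cq\sum_i1/n_i$. This is at most $Cq\ell/m$, because $n_i\ell\ge\sum_jM_{ij}\ge qm$. Proposition 1 now gives the result. ∎

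## APPENDIX C. LOWER BOUNDS FOR BOUNDED VARIANCES

**Proof of Theorem 2.** Put $a=\lfloor r/2\rfloor$. For an integer $1\le d\le a$, to be chosen below, set
$$h=\lfloor a/d\rfloor,\qquad\eta^2=\min\{1/d,\ ad/(8N)\}.$$
For $\omega\in\{\pm1\}^{a\times d}$, assign a vector $u_g\in\mathbb R^d$ to each group $g$ as follows. For $g\le a$, let $u_{gj}=\eta\omega_{gj}$. Among the other groups, give each standard basis vector to $h$ groups, and give the zero vector to the rest. All these vectors have length at most one.

Let $\xi\sim\mathcal N(0,\Gamma)$ with $\Gamma=I+(\langle u_g,u_{g'}\rangle)_{g,g'}$, and let $\zeta\sim\mathcal N(0,I_q)$ be independent of $\xi$. Define the travel time on edge $i$ as $\sigma(\xi_g+\zeta_i)/\sqrt3$ if $i\in A_g$, and as $\sigma\zeta_i/\sqrt3$ if $i$ is in no group. The resulting covariance matrix $\Sigma_\omega$ is positive definite and lies in $\mathcal V$. Each $\omega_{gj}$ has its own set of at least $2hw^2$ positions on which $\Sigma_\omega$ equals $\sigma^2\eta\omega_{gj}/3$.

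The data of a vehicle are obtained from the $\xi_g$ of the groups it meets by adding independent noise. For $\Gamma,\Gamma'\succeq I$, the symmetrized divergence between the corresponding centered normal laws is
$$\tfrac12\operatorname{Tr}\big(\Gamma^{-1}(\Gamma-\Gamma')\Gamma'^{-1}(\Gamma-\Gamma')\big)\le\tfrac12\|\Gamma-\Gamma'\|_F^2,$$
and the same holds for principal submatrices.

Flipping $\omega_{gj}$ changes only the entries $(g,g')$ and $(g',g)$ of $\Gamma$ with $g'\ne g$, each by $2\eta|u_{g'j}|$ in absolute value. Let $N_{gg'}$ count the paths meeting both groups. By data processing, the divergence caused by this flip is at most
$$4\eta^2\sum_{g'\ne g}N_{gg'}u_{g'j}^2.$$
Since $\sum_{g\ne g'}N_{gg'}=N$, the average over $(g,j)$ is at most $4\eta^2N/(ad)\le1/2$. Lemma 1 and $dh\ge a/2$ give
$$\mathcal R(\mathcal V)\ge\sigma^4a^2w^2\eta^2/18.$$

It remains to choose $d$.

- If $N\le a$, take $d=1$, so that $\eta^2\ge1/8$.
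- If $a<N\le a^3$, take $d=\lceil\sqrt{N/a}\,\rceil$, so that $\eta^2\ge\sqrt{a/N}/8$.
- If $N>a^3$, take $d=a$, so that $\eta^2=a^2/(8N)$.

As $a\ge r/3$, the theorem follows. ∎

**Proof of Corollary 1.** The upper bound is Theorem 1. For the lower bound, put $w=\lfloor\ell/2\rfloor$ and $r=\lfloor q/w\rfloor\ge2$. Join $r$ roads of $w$ edges at a hub, and put any remaining edges on one shorter road. Drive each pair of roads from end to end $m$ times. This design is admissible.

With the full roads as groups, $N=mr(r-1)\le mr^2$. Moreover $rw\ge q/2$ and $1/r\ge w/q\ge\ell/(3q)$. Theorem 2 gives the claim. ∎

**Proof of Corollary 2.** In a balanced design, every $n_i$ equals $n_1=m(q-1)/(\ell-1)$. Also $W_k=(p_kp_k^\top-D_k)/m$, so
$$Q=\frac{(\ell-2)M+n_1I}{m^2}\preceq\frac\ell m\mathbf 1\mathbf 1^\top+\frac qmI.$$
If $m\le q$, then $n\le q^3$, and Theorem 3 with $\tau^2=q/m$ gives the upper bound. If $m>q$, then $\psi=q^2/m$ and Theorem 1 applies.

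Theorem 2 with single edges as groups gives $\mathcal R(\mathcal V)\ge c\sigma^4\min\{q^2/m,q^{3/2}/\sqrt m\}$. It remains to prove that $\mathcal R(\mathcal V)\ge c\sigma^4q\ell/m$.

Let the travel times be $\sigma(uF+\zeta)/\sqrt2$, with independent $F\sim\mathcal N(0,1)$ and $\zeta\sim\mathcal N(0,I_q)$. Take $u_i=\omega_i/(2\sqrt{n_1})$ for $i\le q/2$, and $u_i=1$ otherwise. Even if $F$ is revealed for each vehicle, flipping one sign gives divergence $1/2$. Each sign determines at least $q$ entries of magnitude $\sigma^2/(4\sqrt{n_1})$. Lemma 1 gives $\mathcal R(\mathcal V)\ge c\sigma^4q^2/n_1$, and $n_1\le2mq/\ell$. ∎

## APPENDIX D. BOUNDED SPECTRAL NORM

Let $v$ be a symmetric nonnegative matrix with row sums at most $1/2$. Introduce a parameter $\theta_f$ for each $f=(i,j)$ with $i\le j$ and $v_f=v_{ij}>0$. Let $E_f$ have ones at $(i,j)$ and $(j,i)$ and zeros elsewhere, and put $\Theta=\sum_f\theta_fE_f$.

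**Proposition 4.** *There is a $C^2$ density $\pi$, supported on $\{\|\Theta\|\le1\}$, such that $\mathcal I_f:=\mathbb E(\partial_f\log\pi)^2\le88/v_f$ for every $f$.*

*Proof.* For $0<\varepsilon\le1/16$, let
$$\pi(\theta)\propto\exp\Big(-\sum_f\frac{\theta_f^2}{2\varepsilon v_f}\Big)\det(I-\Theta^2)^3\,\mathbf 1\{\|\Theta\|<1\}.$$
The determinant is a polynomial that vanishes on the boundary. Hence $\pi$ is $C^2$, and integration by parts produces no boundary terms. Put
$$G^\pm=(I\mp\Theta)^{-1},\qquad x=\max_i\mathbb EG^+_{ii},\qquad\beta=\max_i\mathbb E(G^+_{ii})^2.$$
These moments are finite by Cramer's rule. The density is even, and $\theta\mapsto-\theta$ exchanges $G^+$ and $G^-$.

*Step 1: the information is controlled by $\beta$.* Let $\Psi=-3\log\det(I-\Theta^2)$. For $f=(i,j)$,
$$\partial_f\Psi=3\operatorname{Tr}\big((G^+-G^-)E_f\big),\qquad\partial_f^2\Psi=3\sum_\pm\operatorname{Tr}\big((G^\pm E_f)^2\big)\le12\sum_\pm G^\pm_{ii}G^\pm_{jj}.$$
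Therefore
$$\mathcal I_f=\mathbb E[-\partial_f^2\log\pi]\le\frac1{\varepsilon v_f}+24\beta.\tag{D1}$$

*Step 2: $x\le1+2\varepsilon\beta$.* Integration by parts gives $\mathbb E[-\theta_f\partial_f\log\pi]=1$. By Cauchy–Schwarz, $\mathbb E\theta_f^2\ge1/\mathcal I_f$. Combining these two facts with (D1),
$$\mathbb E[\theta_f\partial_f\Psi]=1-\frac{\mathbb E\theta_f^2}{\varepsilon v_f}\le1-\frac1{1+24\varepsilon v_f\beta}\le24\varepsilon v_f\beta.$$
By evenness, the left side equals $12\,\mathbb E[\Theta_{ij}G^+_{ij}]$ if $i<j$, and $6\,\mathbb E[\Theta_{ii}G^+_{ii}]$ if $i=j$. So $\mathbb E[\Theta_{ij}G^+_{ij}]\le4\varepsilon v_{ij}\beta$ for all $i,j$, trivially so when $v_{ij}=0$. Sum over $j$ and use $\Theta G^+=G^+-I$.

*Step 3: $\beta\le3x^2/2$.* This is a reverse moment inequality of the type in Borell (1973). On $\{\|\Theta\|<1\}$, the function
$$y(\theta)=1/G^+_{ii}=\min\{z^\top(I-\Theta)z:z_i=1\}$$
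is positive and concave. We have $\det(I-\Theta)=y\det(I-\Theta^{(i)})$, where $\Theta^{(i)}$ omits row and column $i$. Thus $\pi=y^3\nu$, with $\nu$ bounded and log-concave.

By (F5), the $C^2$ function $F(s)=\int(y-s)_+^3\,\nu\,d\theta$ is log-concave. Its values at zero are
$$F(0)=1,\qquad F'(0)=-3\,\mathbb EG^+_{ii},\qquad F''(0)=6\,\mathbb E(G^+_{ii})^2.$$
The inequality $F(0)F''(0)\le F'(0)^2$ proves the step.

*Step 4: continuity.* Steps 2 and 3 give $x\le1+3\varepsilon x^2$, which excludes $x=2$ for $\varepsilon\le1/16$. Each $\mathbb EG_{ii}^+$ is a ratio of expectations of bounded continuous functions of $\sqrt\varepsilon$ times a fixed Gaussian vector. So $x$ is continuous in $\varepsilon$ and tends to $1$ as $\varepsilon\downarrow0$. Consequently $x<2$ and $\beta\le6$ throughout. At $\varepsilon=1/16$, (D1) gives $\mathcal I_f\le16/v_f+144\le88/v_f$, since $v_f\le1/2$. ∎

**Proof of Theorem 4.** By linear programming duality,
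$$\phi:=\max\Big\{\sum_{i,j}v_{ij}:0\le v_{ij}\le\frac1{M_{ij}},\ \sum_j(v_{ij}+v_{ji})\le1\ \text{for all }i\Big\}=\min_{z\ge0}\Big\{\sum_iz_i+\sum_{i,j}\frac{(1-z_i-z_j)_+}{M_{ij}}\Big\},$$
with the convention $0/0=0$. Taking $z$ to be the indicator of a set shows that $\phi\le\Phi(M)$.

For an optimal $z$, let $S=\{i:z_i\ge1/4\}$. Then $|S|\le4\sum_iz_i$, and $1-z_i-z_j>1/2$ for $i,j\notin S$. Hence
$$\Phi(M)\le|S|+\sum_{i,j\notin S}\frac1{M_{ij}}\le4\phi\le4\Phi(M).\tag{D2}$$

*Upper bound.* By (D2), $M_{ij}\ge1$ for $i,j\notin S$, so the estimator is well defined. For $\Sigma\in\mathcal W$ we have $\sum_j\Sigma_{ij}^2\le\sigma^4$, so the discarded rows and columns cost at most $2\sigma^4|S|$. By (B1), the other entries cost at most $C\sigma^4\sum_{i,j\notin S}1/M_{ij}$. Now apply (D2).

*Lower bound.* Average an optimal $v$ with its transpose. The result is symmetric and optimal, and has row sums at most $1/2$. Draw $\Theta$ from the prior of Proposition 4, and put $\mu=0$ and $\Sigma=\sigma^2(2I+\Theta)/3\in\mathcal W$.

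A path carries Fisher information about $\theta_{ij}$ only if it contains both $i$ and $j$. Since $2I+\Theta\succeq I$, that information is at most $\|E_f\|_F^2/2\le1$. By (F6) and $M_{ij}\le1/v_{ij}$, the Bayes risk for $\theta_{ij}$ is at least
$$\frac1{M_{ij}+88/v_{ij}}\ge\frac{v_{ij}}{89}.$$
Summing over all entries and using (D2),
$$\mathcal R(\mathcal W)\ge\frac{\sigma^4\phi}{9\cdot89}\ge\frac{\sigma^4\,\Phi(M)}{3204}.\qquad∎$$
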